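\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Modular Saddle Networks}:\\No Finite Library Is Universal for Convex-Concave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Affine maps, sums and maxima generate a dense set of convex functions, which is why input convex networks are universal. We prove that convex-concave functions admit no such construction. One explicit, strongly convex-concave $C^2$ function of two variables stays at positive distance from all networks built from any given finite library of tame structure-preserving gates, whatever their width and depth. Saddle networks and disciplined saddle programming are special cases. We then measure the gap. For $C^s$ targets on $\R^d\times\R^d$, sums of arbitrarily many convex-concave blocks of width $k$ have worst-case error $k^{-s/(d+4-2s)}$, up to logarithms, when $2\le s<2+d/2$. Above this smoothness a finite width suffices. Finally, in high dimension, blocks of width $2^d$ leave a constant relative error, and gates with a bounded number of inputs fail even without tameness.
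\end{abstract}

\section{Introduction}

A problem of the form
\[
\min_x\max_y f(x,y)
\]
can be treated by convex optimization when $f$ is convex in $x$ and concave in $y$. If the payoff is learned from data, as happens in robust optimization and zero-sum control, one would like a model that always has this shape and that can approximate every function of this shape.

For other shape constraints the usual solution is modular: select a few gates that preserve the constraint, and compose them freely. This gives universal approximators of convex functions \cite{Amos,Chen} and, by recent work, of vector-valued $1$-Lipschitz maps \cite{Murari}. The same principle underlies disciplined saddle programming \cite{DSP}, which adds up atoms precomposed with convex or concave functions. It also underlies the saddle networks of Warin \cite{Warin}, which add up products of signed convex and concave factors. Warin proves an approximation theorem in dimension one under a sign condition on $\partial_{xx}\partial_{yy}f$, and remarks that the condition cannot simply be dropped. He asks whether finite-rank factorizations reach the whole convex-concave cone, and how large the gap is if they do not.

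Behind this lies a design question: if products are not enough, which gates should be added? The known general representations do not answer it, because they place an optimization problem around the whole model. Juditsky and Nemirovski \cite[eq.~(5)]{JN} write any continuous saddle function as a partial minimum, and Ortiz \cite{Ortiz} approximates value maps of elasticity by matrix games of growing size.

We show that no choice of gates works. First, for every finite library of tame gates, already with scalar $x$ and $y$, modular networks cannot approximate
\[
x^2-y^2+\sum_{n\ge1}\frac{\sin(n!\,xy)}{2^n(n!)^2}.
\]
Here any gate given by a formula in arithmetic operations, $\max$, $\exp$ and $\log$ is tame, and the subnetworks that see only $x$ or only $y$ are unrestricted. Second, we determine, up to logarithms, how the error depends on the size of the pieces that are individually convex-concave. A transition occurs at smoothness $2+d/2$. Finally, we show that in high dimension the gap is a fixed fraction of the size of the target, and that non-universality then needs no tameness.

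The proofs rest on three facts. A modular network collapses to a sum of convex-concave blocks. Such blocks cannot cancel each other, except through biaffine terms. The mixed derivative of each block is bounded in $L^2$, so a simple block cannot correlate with a complicated oscillation.

Several ingredients have precedents. A rigidity statement related to the collapse, for aggregation rules that preserve monotonicity, is proved in \cite{Boudou}. The $L^2$ bound comes from the classical divergence form of the Hessian determinant; see \cite{AA} for Jacobians of monotone maps. Sampling from a convex hull is the Maurey--Barron method \cite{Barron}, and separation from such a hull by random functionals appears in \cite{EW}. There a norm bound on the weights is assumed, whereas here the shape constraint forces one. Our count of sign patterns follows \cite{Warren,GJ,BMM}. Indecomposability has been used against monotone networks \cite{Bakaev}, and the Borsuk--Ulam theorem against small latent spaces \cite{Wagstaff}.

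\section{Theory: Sums of Convex-Concave Blocks}

Let $X=Y=[-1,1]^d$ and $\Omega=X\times Y$, and write $r\Omega$ for the dilate of $\Omega$. The norms $\|\cdot\|_p$ and the distances $\dist_p$ refer to the uniform probability measure on $\Omega$. A lower bound on $\dist_1$ therefore also holds for the root mean square error and the uniform error. We denote by $\cK$ the cone of \emph{saddle functions}, that is, continuous functions on $\Omega$ that are convex in $x$ and concave in $y$. We set
\[
q(x,y)=|x|^2-|y|^2 .
\]

\begin{definition}\label{def:block}
A \emph{head} is a real function $\varphi(u,v)$ on a subset of some $\R^k\times\R^{k'}$. Given a family $\cH$ of heads, a \emph{block} is a function $g\in\cK$ of one of the forms
\[
g(x,y)=c\,\varphi\bigl(u(x),v(y)\bigr)\qquad\text{or}\qquad g(x,y)=H(x)+G(y),
\]
where $c\in\R$, $\varphi\in\cH$, and the \emph{features} $u,v$ are arbitrary continuous maps for which the expression is defined. Blocks of the second form are called \emph{separated}. The set of all finite sums of blocks is denoted by $\cS(\cH)$.
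\end{definition}

There is no bound on the number of blocks or on the complexity of the features, and it does not matter why a block is convex-concave. Trainable parameters of a head can be treated as constant features. The saddle and bilinear saddle classes of \cite{Warin}, of all orders, lie in $\cS(\cH)$ for the single head $\varphi(u,v)=uv$.

A head is \emph{tame} if it is definable in an o-minimal expansion of the real field \cite{vdD}. By Wilkie's theorem \cite{Wilkie}, this includes every function given by a finite formula in arithmetic operations, comparisons, $\exp$, $\log$, and minima or maxima over finitely many auxiliary real variables. For example, a ReLU, softplus or attention network of fixed size is tame, jointly in its inputs and weights.

\begin{theorem}[No finite tame family is universal]\label{thm:main}
Let $d\ge1$ and
\[
f_\lambda=q+\frac{\sin(\lambda x_1y_1)}{\lambda^2},\qquad
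f_*=q+\sum_{n\ge1}\frac{\sin(n!\,x_1y_1)}{2^n(n!)^2}.
\]
For every finite family $\cH$ of tame heads:
\begin{enumerate}
\item $\dist_1(f_\lambda,\cS(\cH))\ge c\lambda^{-2}$ for all $\lambda\ge\lambda_0(\cH,d)$, where $c>0$ depends only on $d$;
\item $\dist_1(f_*,\cS(\cH))>0$.
\end{enumerate}
Moreover, the functions $f\in\cK$ with $\dist_1(f,\cS(\cH))=0$ for at least one such $\cH$ form a meagre subset of $(\cK,\|\cdot\|_\infty)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
These targets are well conditioned. They are $C^2$, and both $D^2_{xx}f$ and $-D^2_{yy}f$ lie between $I$ and $3I$. Since $\|f_\lambda-q\|_\infty\le\lambda^{-2}$, no sum of blocks beats, by more than a constant factor, the model that ignores the interaction. The benchmarks of \cite{Warin} cannot reveal such a gap, because their targets are themselves sums of product blocks and separated blocks.
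\end{remark}

Accuracy can thus be improved only by enlarging the blocks. To quantify this, let $\cH_{k,L}$ be the family of heads on $\R^k\times\R^k$ computed by a network with at most $L$ layers of at most $k$ units. Each unit is the ReLU of an affine function, or the product of two affine functions, of the features and the units of earlier layers. The output is affine in the features and units, and all weights are arbitrary. In particular $\cH_{k,L}$ contains the rank-$k$ head $u\cdot v$.

For $s\ge2$ and $B>0$, with $C^s$ the H\"older space when $s$ is not an integer, put
\begin{gather*}
\mathcal F_{s,B}=\bigl\{f:\ \|f-q\|_{C^s(2\Omega)}\le B,\ \ f-q/2\text{ is convex-concave on }2\Omega\bigr\},\\
E_p(k)=\sup_{f\in\mathcal F_{s,B}}\dist_p\bigl(f,\cS(\cH_{k,L})\bigr).
\end{gather*}

\begin{theorem}[Size of the gap and critical smoothness]\label{thm:rate}
Fix $d,L\ge1$, $s\ge2$ and $B>0$.
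\begin{enumerate}
\item If $s<2+d/2$, there are $c,C>0$ such that, for all $k\ge2$,
\[
c\,\bigl(k\log^3k\bigr)^{-\frac{s}{d+4-2s}}\le E_1(k)\le E_\infty(k)\le C\,\bigl(k/\log^2k\bigr)^{-\frac{s}{d+4-2s}} .
\]
\item If $s>2+d/2$, then $E_\infty(k)=0$ for all $k\ge k_0(d,s,B)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{remark}
For $s=2$ the rate is $k^{-2/d}$, and the proof attains it with a single block. On this class, infinitely many blocks are no better than one, up to logarithms.
\end{remark}

\begin{theorem}[High dimension]\label{thm:high}
\leavevmode
\begin{enumerate}
\item There is an absolute constant $c>0$ such that, for every $L$ and every $d\ge d_0(L)$, some smooth $f\in\cK$ with $\sup\|D^2(f-q)\|_{\rm op}\le1$ and $\|f\|_\infty\le2d$ satisfies
\[
\dist_\infty\bigl(f,\cS(\cH_{2^d,L})\bigr)\ge c\,d .
\]
\item Let $d\ge3$ and let $\cH$ consist of \emph{all} heads, tame or not, with at most $d-2$ features of $x$. Then the saddle function $d|x|^2-(x\cdot y)^2$ is at positive $L^1$ distance from $\cS(\cH)$.
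\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:high}.
\end{proof}

The second statement is optimal to within one feature, since with $d$ features every saddle function is its own head.

\begin{remark}\label{rem:wild}
In a fixed dimension, tameness cannot be dropped. For $f\in\cK$, the functions
\[
\min_{x'\in X}\max_{y'\in Y}\bigl[f(x',y')+R|x-x'|-R|y-y'|\bigr]
\]
are Lipschitz on $\R^{2d}$, are convex-concave by the minimax theorem, and tend uniformly to $f$ on $\Omega$ as $R\to\infty$. Mollifying them and subtracting affine parts gives a sequence of convex-concave $\Psi_n$ with $|\Psi_n(z)|\le A_n\min(|z|,|z|^2)$, every tail of which is dense in $\cK$ modulo affine functions. Put $\varphi(z)=\sum_nr_n^{3/2}\Psi_n(z/r_n)$. On $\Omega$,
\[
\bigl|r_n^{-3/2}\varphi(r_nz)-\Psi_n(z)\bigr|\le C\sum_{m<n}A_m(r_n/r_m)^{1/2}+C\sum_{m>n}A_m(r_m/r_n)^{1/2},
\]
which tends to $0$ if $r_n$ decreases fast enough. This single head is universal, but only because it stores a dense list of targets.
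\end{remark}

\section{Modular Network Architectures}

Definition~\ref{def:block} lets $x$ and $y$ meet only once in each term. A deep network could mix them repeatedly. We now show that this gains nothing when the shape is guaranteed gate by gate.

\subsection*{Types and gates}

A \emph{type} records what is known about a node. It is a convex cone of continuous functions on $\Omega$ that contains the constants. It is an $x$-type if its members depend only on $x$, a $y$-type if they depend only on $y$, and mixed otherwise. We assume that there are fixed vectors $\xi,\eta\in\R^d$ with the following property. Every $x$-type and every mixed type contains affine functions of positive and of negative slope along $(\xi,0)$. Every $y$-type and every mixed type contains such functions along $(0,\eta)$.

This holds for every type defined by convexity, concavity or affinity, in one variable or jointly. For $d\ge2$ one may also record that a node increases, or decreases, in all coordinates of $x$ or of $y$: take $\xi=\eta=(1,-1,0,\dots,0)$.

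\begin{definition}
A \emph{gate} is a continuous function $\varphi(u,v,w)$ on a product $U\times V\times W$ of convex sets with nonempty interiors; any of the three groups of inputs may be absent. The coordinates of $u$, $v$ and $w$ carry $x$-types, $y$-types and mixed types, respectively. The gate also has an output type, which must contain the result whenever functions of the input types, with values in the domain, are substituted. A gate is \emph{coupling} if it is not affine and both $u$ and $v$ are present.

A \emph{modular saddle network} is a finite acyclic circuit of gates. Its sources are functions of $x$ alone or of $y$ alone, each labelled by a type that contains it. Each gate is fed by nodes whose types are contained in its input types and whose values lie in its domain. The type of the output is contained in $\cK$.
\end{definition}

Sign constraints are expressed through domains. For instance, the first product in \cite{Warin} is the gate $uv$ on $\R_+\times\R_+$, with $u$ convex and $v$ concave.

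\begin{theorem}[Depth collapses]\label{thm:collapse}
A modular saddle network computes an element of $\cS(\cH)$, where $\cH$ contains one head $\varphi(\cdot,\cdot,w_0)$ for each of its coupling gates $\varphi$.
\end{theorem}
\begin{proof}
We prove by induction that if a node $g$ has type $\tau$, and $c\ne0$ satisfies $c\tau\subset\cK$, then $cg\in\cS(\cH)$. For a source, $cg$ is a separated block. Otherwise let $g$ be the output of a gate $\varphi$.

Fix an interior point $(u_0,v_0,w_0)$ of the domain and a direction in the variables $(u,w)$. Feed the gate with $v\equiv v_0$ and with affine functions that equal $(u_0,w_0)$ at the origin and whose slope along $(\xi,0)$ is a small positive multiple of that direction. After multiplication by $c$, the output is convex on the line $(t\xi,0)$. Hence $c\varphi$ is jointly convex in $(u,w)$. In the same way it is jointly concave in $(v,w)$.

After mollification, these properties give $D^2_{ww}\varphi=0$. A semidefinite matrix with a zero diagonal block has zero rows there, so $D^2_{wu}\varphi$ and $D^2_{wv}\varphi$ vanish too. Removing the mollification and using continuity, we find a constant vector $b$ such that
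\[
\varphi(u,v,w)=\varphi(u,v,w_0)+b\cdot(w-w_0).
\]
Constants belong to every type, so $c\varphi(u(x),v(y),w_0)$ lies in $\cK$. It is a block, and a separated one unless the gate is coupling. Next let $\tau_l$ be the type of $w_l$. Feed $w_{0,l}+\varepsilon h$ to this input, with $h\in\tau_l$ and $\varepsilon>0$ small, and feed constants to the others. This shows that $cb_l\tau_l\subset\cK$. The induction hypothesis therefore applies to each term $cb_lw_l$ with $b_l\ne0$.
\end{proof}

Theorems~\ref{thm:main}, \ref{thm:high} and \ref{thm:collapse} give the following.

\begin{corollary}[No universal library]
Suppose that the coupling gates are drawn from finitely many families, each tame jointly in its inputs and parameters. Then, for every $d\ge1$, modular saddle networks stay at positive $L^1$ distance from $f_*$. If instead the coupling gates are arbitrary but have at most $k$ inputs, modular saddle networks are not dense in $\cK$ for any $d\ge k+2$. In both cases the width, the depth and all other gates are unrestricted.
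\end{corollary}

\subsection*{Atoms of unbounded size}

Disciplined saddle programming also uses atoms with any number of inputs \cite[Section~2.1]{DSP}. Inner products, and quasi-semidefinite quadratic forms in affine arguments, split into product blocks and separated blocks. The weighted log-sum-exp, the weighted norm and the matrix quadratic form need another argument.

\begin{proposition}\label{prop:dsp}
Theorem~\ref{thm:main} remains true if we also admit as blocks, in all sizes, the saddle functions
\[
\log\sum_ia_i(y)\exp e_i(x),\qquad
\Bigl(\sum_ia_i(y)e_i(x)^2\Bigr)^{1/2},\qquad
(Ax+b)^\top Q(y)(Ax+b),
\]
and the mirror image $-g(y,x)$ of each such $g$. Here the $a_i\ge0$ are concave, the $e_i$ are convex (and nonnegative in the second formula), and $Q\succeq0$ is matrix concave.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:dsp}.
\end{proof}

\section{Conclusion and perspectives}

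The gap left by product factorizations cannot be closed by better convex primitives, by more depth, or by finitely many new tame atoms. A universal architecture must guarantee the shape of arbitrarily large coupled pieces at once, and Theorem~\ref{thm:rate} says how large they must be for a given accuracy. Inner optimization layers, as in \cite{JN,Ortiz}, and constraints that tie all the weights together are of this kind. Our results do not exclude them, nor do they cover rules that propagate numerical curvature bounds through deep mixed layers.

Some questions remain. We have not determined the logarithmic factors in Theorem~\ref{thm:rate}, or whether a finite width suffices at $s=2+d/2$. The blocks in our upper bounds are convex-concave, but they are not certified by a composition rule, and it would be useful to reach the same rates with blocks that are easy to train.

\appendix

\section{Appendix: Proofs of the approximation bounds}

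Unless indicated otherwise, constants depend only on $d$. Integrals are taken with respect to Lebesgue measure, and $\av_x,\av_y$ denote averages over $X$ and $Y$.

\subsection{Two lemmas on saddle functions}

Let $\Pi_x$ and $\Pi_y$ be the $L^2$ projections onto functions affine in $x$ and in $y$, respectively. Define
\[
g^\circ=g-\Pi_x\Pi_yg,\qquad \nu(g)=\av_xg(x,0)-\av_yg(0,y).
\]
The function $\Pi_x\Pi_yg$ is biaffine, that is, affine in each variable separately. Thus $g^\circ\in\cK$ whenever $g\in\cK$. The functional $\nu$ is an averaged duality gap, and it is linear.

\begin{lemma}[No cancellation]\label{lem:cancel}
Let $g\in\cK$ and $0<r<1$.
\begin{enumerate}
\item On $r\Omega$, the supremum of $|g|$ and the Lipschitz constant of $g$ are at most $C_r\|g\|_1$. Moreover $\sup_{\Omega/2}|g|\le9\cdot16^d\|g\|_1$.
\item $\|g^\circ\|_1\le12d^2\nu(g)$ and $\nu(g)\le C\|g\|_1$.
\end{enumerate}
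In particular, if $F=\sum_lg_l$ with $g_l\in\cK$, then $\sum_l\|g_l^\circ\|_1\le C\|F\|_1$, whatever the number of terms.
\end{lemma}

\begin{proof}
\textbf{Step 1: interior bounds.}
A convex function $e$ on $X$ is bounded and Lipschitz on $rX$, with constants at most $C_r\av|e|$ \cite[Section~6.3]{EG}. For $x\in X/2$, averaging
\[
2e(x+z/2)-e(x+z)\le e(x)\le\tfrac12\bigl(e(x+z)+e(x-z)\bigr)
\]
over $z\in X/2$ gives $|e(x)|\le3\cdot4^d\av|e|$. Applying these bounds in $x$ and then in $y$ proves the supremum bounds for $g$. The Lipschitz bound follows from the supremum bound on a slightly larger cube. Applying the bounds in one variable gives $\nu(g)\le C\|g\|_1$.

\medskip
\textbf{Step 2: distance to biaffine functions.}
Let $\ell$ be a supporting affine function of $e$ at $0$. Then $\av|e-\ell|=\av e-e(0)$. The kernel of $\Pi_x$ is $1+3x\cdot x'$, so its norm on $L^1$ is at most $3d$. Hence
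\[
\av|e-\Pi_xe|\le4d\,\bigl(\av e-e(0)\bigr).
\]
Write $g^\circ=(g-\Pi_xg)+\Pi_x(g-\Pi_yg)$ and let $\bar g$ be the mean of $g$. We obtain
\[
\|g^\circ\|_1\le4d\,\bigl[\bar g-\av_yg(0,y)\bigr]+12d^2\bigl[\av_xg(x,0)-\bar g\bigr].
\]
Both brackets are nonnegative, and their sum is $\nu(g)$.
\end{proof}

Let $\Delta_x^2$ and $\Delta_y^2$ be the centered second differences of step $h$ in the coordinates $x_1$ and $y_1$. We use a rescaling of the discrete Monge operator of \cite{Warin},
\[
M_hg=h^{-2}\Delta_x^2\Delta_y^2g .
\]
It annihilates biaffine functions and separated functions.

\begin{lemma}[Mixed energy]\label{lem:energy}
Let $g\in\cK$, let $0<h\le1/8$, and let $Z$ be a translate of $2h\mathbb Z^{2d}$. Then
\[
h^{2d}\sum_{z\in Z\cap\Omega/2}|M_hg(z)|^2\le C\nu(g)^2,\qquad
\int_{\Omega/2}|M_hg|^2\le C\nu(g)^2 .
\]
\end{lemma}

\begin{proof}
Put $\nu=\nu(g)$. Replace $g$ by a mollification of $g^\circ$; the estimates will be uniform in the mollification. By Lemma~\ref{lem:cancel}, $g$ is now smooth and convex-concave on $\frac34\Omega$, with $|\nabla g|\le C\nu$ there. Fix all coordinates except $(s,t)=(x_1,y_1)$. Since $g_{ss}g_{tt}\le0$,
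\[
g_{st}^2\le g_{st}^2-g_{ss}g_{tt}=\tfrac12\partial_{ss}(g_t^2)+\tfrac12\partial_{tt}(g_s^2)-\partial_{st}(g_sg_t).
\]
Multiply by a nonnegative cutoff that equals $1$ on $[-\frac58,\frac58]^2$ and is supported in $(-\frac34,\frac34)^2$. Integration by parts gives $\int_{[-5/8,5/8]^2}g_{st}^2\le C\nu^2$.

Let $D_z$ be the square of side $2h$ centered at $z$ in this plane. The quantity $\Delta_x^2\Delta_y^2g(z)$ is a signed sum of the integrals of $g_{st}$ over the four quadrants of $D_z$. By Cauchy--Schwarz,
\[
h^2|M_hg(z)|^2\le4\int_{D_z}g_{st}^2 .
\]
In each plane the squares $D_z$, $z\in Z$, have disjoint interiors, and at most $Ch^{2-2d}$ such planes meet $Z\cap\Omega/2$. This proves the first estimate. Averaging over the translates $Z$ proves the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two known facts. A family of sets definable in an o-minimal structure has finite VC dimension \cite[Chapter~5]{vdD}. A family of measurable sets of VC dimension at most $V$ in a probability space contains, for $0<\varepsilon<1$, an $\varepsilon$-net of at most $C_V\varepsilon^{-V}$ sets, the distance being the measure of the symmetric difference \cite{Haussler}.

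\begin{proof}
For $\lambda\ge8$ put $h=1/\lambda$ and
\[
\Lambda_\lambda(g)=\int_{\Omega/2}M_hg(x,y)\,\sin(\lambda x_1y_1)\,dx\,dy .
\]
This functional is linear, and $|\Lambda_\lambda(g)|\le C\lambda^2\|g\|_1$ for every continuous $g$.

\medskip
\textbf{Step 1: level sets of a block.}
Let $g=c\varphi(u(x),v(y))$ be a block and let $a>0$. Let $A\subset\Omega/2$ be one of the sets $\{\pm M_hg>a\}$. Consider the family
\[
\Bigl\{(v_{-1},v_0,v_1):\ \sum_{i,j=-1}^1w_{ij}\,\varphi(u_i,v_j)>a\Bigr\},
\]
indexed by all choices of $(u_i)$, $(w_{ij})$ and $a$. It is definable, so its VC dimension is at most some $V=V(\cH)$. Each section $A_x\subset Y/2$ is the preimage of a member of this family under the map that lists the values of $v$ at $y$ and at its two shifts by $\pm h$ in the first coordinate. This map does not depend on $x$, so the sections also have VC dimension at most $V$. The cube $Y/2$ has volume $1$. Choose an $\varepsilon$-net $B_1,\dots,B_K$ of the sections, with $K\le C_V\varepsilon^{-V}$.

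\medskip
\textbf{Step 2: oscillation on level sets.}
For a measurable $B\subset Y/2$, the marginal density of $B$ in $y_1$ has $L^2$ norm at most $1$. The Plancherel theorem and Cauchy--Schwarz give
\[
\int_{X/2}\Bigl|\int_B\sin(\lambda x_1y_1)\,dy\Bigr|dx\le(2\pi/\lambda)^{1/2}.
\]
For each $x$, the integral over $A_x$ is within $\varepsilon$ of the integral over some $B_l$. Take $\alpha=1/(4V+4)$ and $\varepsilon=\lambda^{-2\alpha}$. Then
\[
\Bigl|\int_A\sin(\lambda x_1y_1)\Bigr|\le\varepsilon+K(2\pi/\lambda)^{1/2}\le C_{\cH}\lambda^{-2\alpha}.
\]

\medskip
\textbf{Step 3: sums of blocks.}
By Lemma~\ref{lem:energy}, the measure of $A$ is at most $C\nu(g)^2/a^2$. Integrating over the levels, we get
\[
|\Lambda_\lambda(g)|\le C_{\cH}\int_0^\infty\min\Bigl(\lambda^{-2\alpha},\frac{\nu(g)^2}{a^2}\Bigr)da=2C_{\cH}\lambda^{-\alpha}\nu(g).
\]
For a separated block, $\Lambda_\lambda(g)=0$. Since $\nu$ is linear, summation and Lemma~\ref{lem:cancel} give
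\begin{equation}\label{eq:decay}
|\Lambda_\lambda(F)|\le C_{\cH}\lambda^{-\alpha}\|F\|_1\qquad(\lambda\ge8)
\end{equation}
for every $F\in\cS(\cH)$. By continuity, \eqref{eq:decay} also holds on the $L^1$ closure of $\cS(\cH)$.

\medskip
\textbf{Step 4: the target $f_\lambda$.}
Let $s_\mu=\mu^{-2}\sin(\mu x_1y_1)$. We have
\[
\Delta_x^2\sin(\lambda x_1y_1)=-(2-2\cos y_1)\sin(\lambda x_1y_1),
\]
and $\cos y_1$ varies by $O(h)$ across the stencil. Therefore
\[
M_hs_\lambda=(2-2\cos x_1)(2-2\cos y_1)\sin(\lambda x_1y_1)+O(1/\lambda).
\]
By the Riemann--Lebesgue lemma,
\[
\Lambda_\lambda(f_\lambda)=\Lambda_\lambda(s_\lambda)\longrightarrow\kappa:=\frac12\int_{\Omega/2}(2-2\cos x_1)(2-2\cos y_1)>0 .
\]
If $F\in\cS(\cH)$ and $\|F-f_\lambda\|_1\le1$, then \eqref{eq:decay} yields
\[
\kappa-o(1)\le C_{\cH}\lambda^{-\alpha}+C\lambda^2\|F-f_\lambda\|_1 .
\]
This proves the first statement.

\medskip
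\textbf{Step 5: the target $f_*$.}
For $\mu\ge1$ we have both $|M_hs_\mu|\le16\lambda^2/\mu^2$ and
\[
|M_hs_\mu|\le h^2\sup|\partial_{x_1}^2\partial_{y_1}^2s_\mu|\le7\mu^2/\lambda^2 .
\]
For $m\ne n$, the ratio of the larger to the smaller of $m!$ and $n!$ is at least $n\,(|m-n|-1)!$. The terms of $f_*$ with $m\ne n$ thus contribute $O(2^{-n}n^{-2})$ to $\Lambda_{n!}(f_*)$, and
\[
\Lambda_{n!}(f_*)=2^{-n}\bigl(\kappa+o(1)\bigr).
\]
This is not $O((n!)^{-\alpha})$ for any $\alpha>0$. So $f_*$ violates \eqref{eq:decay}, which proves the second statement.

Finally, by \eqref{eq:decay}, every approximable function lies in one of the closed sets
\[
\bigl\{f\in\cK:\ |\Lambda_\lambda(f)|\le m\lambda^{-1/m}\text{ for all }\lambda\ge8\bigr\},\qquad m=1,2,\dots
\]
If $f$ belongs to such a set, then $f+\varepsilon f_*$ does not, for any $\varepsilon>0$. These sets are therefore nowhere dense in $\cK$.
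\end{proof}

\subsection{Proof of Proposition~\ref{prop:dsp}}\label{app:dsp}

\begin{proof}
It suffices to prove $\int_{\Omega/2}|M_hg|\le Ch\,\nu(g)$ for the new blocks, since \eqref{eq:decay} then persists. This estimate is invariant under taking mirror images. Mollify the features and add small constants, so that on $\frac78\Omega$ they are smooth and the nonnegative ones are positive.

Let primes denote $\partial_{x_1}$. In the first two cases, $g''$ equals respectively
\[
\sum_ip_ie_i''+\sum_{i<j}p_ip_j(e_i'-e_j')^2,
\qquad
\frac1g\sum_ia_ie_ie_i''+\frac1{g^3}\sum_{i<j}a_ia_j(e_ie_j'-e_je_i')^2,
\]
where $p_i=a_i\exp e_i/\sum_ja_j\exp e_j$. In the third case, $g''$ is a nonnegative concave function of $y$.

A nonnegative concave function $a$ on $\frac78Y$ satisfies $|\partial_{y_1}a|\le8a$ on $\frac34Y$. This inequality is preserved by sums with nonnegative coefficients independent of $y$, and its constants add under products and quotients. Hence $|\partial_{y_1}g''|\le Cg''$ on $\frac34\Omega$, with $C$ independent of the size of the atom.

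Let $\zeta\ge0$ be a cutoff equal to $1$ on $\frac58\Omega$ and supported inside $\frac34\Omega$. Then
\[
\int_{\Omega/2}|M_hg|\le2h\int_{\frac58\Omega}|\partial_{y_1}g''|\le Ch\int\zeta g''=Ch\int\zeta''g .
\]
The inequality between the outer terms survives when the regularization is removed. Finally $\int\zeta''g=\int\zeta''g^\circ\le C\nu(g)$ by Lemma~\ref{lem:cancel}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

We use the following consequence of Warren's theorem \cite{Warren,GJ}: $m$ polynomials of degree at most $r$ in $p$ real variables realize at most $(8erm)^p$ sign vectors in $\{-,0,+\}^m$.

\begin{lemma}[A sign matrix that no small head can follow]\label{lem:sign}
For all integers $P,k\ge2$ there is $\sigma\in\{\pm1\}^{P\times P}$ such that every matrix $t_{ij}=\varphi(u_i,v_j)$, with $\varphi\in\cH_{k,L}$ and $u_i,v_j\in\R^k$, satisfies
\[
\Bigl|\frac1{P^2}\sum_{i,j}\sigma_{ij}t_{ij}\Bigr|\le C_L\Bigl(\frac{k\log^3P}{P}\Bigr)^{1/2}\Bigl(\frac1{P^2}\sum_{i,j}t_{ij}^2\Bigr)^{1/2},
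\]
where $C_L$ depends only on $L$.
\end{lemma}

\begin{proof}
For $k>P$ this follows from Cauchy--Schwarz, so let $k\le P$. Let $\mathcal A$ be the family of all sets $\{(i,j):t_{ij}>a\}$. There are at most $3^{kL}$ choices of the kinds of the units. For each choice, the features, the weights and $a$ form at most $C_LkP$ real variables.

Fix the signs of the ReLU arguments of the first few layers at all $P^2$ pairs. The ReLU arguments of the next layer are then at most $kP^2$ polynomials of degree at most $C_L$ in these variables. After the last layer, the same holds for the numbers $t_{ij}-a$. Applying Warren's bound $L+1$ times gives $\log|\mathcal A|\le C_LkP\log P$.

By Hoeffding's inequality and a union bound, some $\sigma$ satisfies
\[
\Bigl|\sum_{(i,j)\in A}\sigma_{ij}\Bigr|\le\bigl(2|A|\log(4|\mathcal A|)\bigr)^{1/2}\qquad\text{for all }A\in\mathcal A .
\]
Normalize $\sum t_{ij}^2=1$. For $a>0$, the sets $\{\pm t_{ij}>a\}$ belong to $\mathcal A$, have at most $\min(P^2,a^{-2})$ elements, and are empty if $a\ge1$. Hence
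\[
\Bigl|\sum\sigma_{ij}t_{ij}\Bigr|\le C_L(kP\log P)^{1/2}\int_0^1\min(P,1/a)\,da\le C_L'(kP\log^3P)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Constants may now depend on $d,s,B,L$.

\medskip
\textbf{Step 1: lower bound.}
Let $h\le1/8$, $I=2h\mathbb Z^d\cap X/4$ and $P=|I|\asymp h^{-d}$. Take $\sigma$ from Lemma~\ref{lem:sign} for width $9k$, indexed by $z\in I\times I$. Let $\beta$ be smooth, equal to $1$ on $\Omega/4$ and supported inside $\Omega/2$. Set
\[
f=q+c_0h^s\sum_{z\in I\times I}\sigma_z\,\beta\Bigl(\frac{\cdot-z}h\Bigr).
\]
The bumps have disjoint supports, so $f\in\mathcal F_{s,B}$ for a small $c_0>0$ independent of $h$. Let $\Lambda(g)$ be the average over $\omega\in\frac h4\Omega$ of
\[
\frac1{P^2}\sum_{z\in I\times I}\sigma_z\,M_hg(z+\omega).
\]
Only the center of each stencil meets a bump, so $\Lambda(f)=4c_0h^{s-2}$. The cubes $z+\frac h4\Omega$ are disjoint and their total volume is of order $1$, so $|\Lambda(g)|\le Ch^{-2}\|g\|_1$ for every continuous $g$.

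If $g$ is a block and $\omega$ is fixed, the matrix $(M_hg(z+\omega))_z$ is computed by nine parallel copies of the head, hence by a head in $\cH_{9k,L}$. Lemmas~\ref{lem:sign} and \ref{lem:energy} give
\[
|\Lambda(g)|\le C\bigl(kh^d\log^3(1/h)\bigr)^{1/2}\nu(g).
\]
Sum over the blocks of any $F\in\cS(\cH_{k,L})$ with $\|F-f\|_1\le1$. Since $\nu(F)\le C$,
\[
4c_0h^{s-2}\le C\bigl(kh^d\log^3(1/h)\bigr)^{1/2}+Ch^{-2}\|F-f\|_1 .
\]
Choose $h=\theta(k\log^3k)^{-1/(d+4-2s)}$. If $\theta>0$ is a small constant, the first term on the right is at most half of the left side. Thus $\|F-f\|_1\ge ch^s$, which is the lower bound.

\medskip
\textbf{Step 2: upper bound for $s=2$.}
Since $E_\infty(k)\le B$, we may assume from now on that $k$ is large. Let $\chi\ge0$ be smooth, equal to $1$ on $\frac32X$ and supported inside $2X$. Regard $\chi(x)f(x,y)$ as $2\pi$-periodic in $x$. The tensor Jackson kernel $K_n$ is an even, nonnegative trigonometric polynomial of degree at most $2n$ in each variable, with mass $1$ and second moment $O(n^{-2})$ \cite{Timan}. Let $g$ be the convolution in $x$ of $K_n$ with $\chi f$.

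Taylor's formula gives $\|g-f\|_\infty\le Cn^{-2}$. The function $g$ is concave in $y$, because $K_n$ and $\chi$ are nonnegative. The mass of $K_n$ outside $X/2$ is $O(n^{-2})$ and $D^2_{xx}f\succeq I$, so $D^2_{xx}g\succeq(1-Cn^{-2})I$ on $\Omega$. For large $n$, $g$ is therefore a single block $u(x)\cdot v(y)$ of rank at most $(4n+1)^d$. This gives $E_\infty(k)\le Ck^{-2/d}$.

\medskip
\textbf{Step 3: dyadic pieces for $s>2$.}
Regard $\psi=\chi(x)\chi(y)(f-q)$ as periodic in all variables. In this step and the next, suprema are taken over the torus, and $\|D^2T\|$ is the supremum of the operator norm of the Hessian. Jackson's theorem \cite{Timan} gives trigonometric polynomials $p_j$, of degree at most $2^j$ in each variable, with $\sup|\psi-p_j|\le C2^{-js}$. Bernstein's inequality \cite{Timan} states that $\|D^2T\|\le C4^j\sup|T|$ for polynomials $T$ of this degree. With $\psi_j=p_j-p_{j-1}$, it follows that
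\[
\|D^2\psi_j\|+\|D^2(\psi-p_j)\|\le C2^{-j(s-2)} .
\]

Expand $\psi_j(x,y)=U(x)\cdot V(y)$, where $U$ lists the real orthonormal trigonometric basis of degree at most $2^j$. Then $|U|\le C2^{jd/2}$, and $|V|\le C2^{-js}$ by Parseval's identity. Let $r=k-2$, take independent standard Gaussian vectors $\gamma_l$, and form the random projection
\[
T_j(x,y)=\frac1r\sum_{l=1}^r\bigl(\gamma_l\cdot U(x)\bigr)\bigl(\gamma_l\cdot V(y)\bigr).
\]
Each summand has mean $\psi_j(x,y)$ and subexponential norm at most $C2^{j(d/2-s)}$. The supremum of a trigonometric polynomial of degree $2^j$ is at most twice its maximum on a fixed grid of $C4^{jd}$ points. The concentration inequality for subexponential sums \cite[Sections~2.7--2.8]{Vershynin} and a union bound give
\[
\mathbb E\sup|T_j-\psi_j|\le Cjr^{-1/2}2^{j(d/2-s)}.
\]
Consequently
\begin{equation}\label{eq:budget}
m_j:=\mathbb E\|D^2T_j\|\le C2^{-j(s-2)}+Cjr^{-1/2}2^{j(2+d/2-s)} .
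\end{equation}
Every realization of $T_j+\|D^2T_j\|\,q$ is a block of rank at most $k$. By the law of large numbers in a finite-dimensional space, its mean $\psi_j+m_jq$ lies in the uniform closure of $\cS(\cH_{k,L})$.

\medskip
\textbf{Step 4: assembling the pieces.}
Fix $j_0$ such that $\|D^2(\psi-p_{j_0})\|\le1/2$ and such that the first terms in \eqref{eq:budget}, for $j>j_0$, sum to at most $1/8$. Suppose that $J\ge j_0$ satisfies $m:=\sum_{j_0<j\le J}m_j\le1/4$. On $\Omega$,
\[
(1-m)q+p_{j_0}=(f-q/2)+\bigl[(1/2-m)q-(\psi-p_{j_0})\bigr]
\]
is convex-concave. It is a block as soon as $k\ge(2^{j_0+1}+1)^d+2$. Adding the functions $\psi_j+m_jq$ shows that $q+p_J$ is in the closure of $\cS(\cH_{k,L})$. Hence $E_\infty(k)\le C2^{-Js}$.

If $s<2+d/2$, then \eqref{eq:budget} allows the largest $J$ with $2^{J(2+d/2-s)}\le c\sqrt k/\log k$, for a small constant $c$. This gives the stated upper bound. If $s>2+d/2$, enlarge $j_0$ so that $\sum_{j>j_0}m_j\le1/4$ for every $r\ge1$, and let $J\to\infty$.
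\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}

\begin{proof}[Proof of the first statement]
Here no constant depends on $d$. Put $\delta=1/5000$ and $P=1000^d$. A ball of radius $\delta\sqrt d$ in $\R^d$ has volume at most $(\delta\sqrt{2\pi e})^d\le1/P$. Hence $X/2$ contains points $a_1,\dots,a_P$ at mutual distances at least $\delta\sqrt d$.

Take $\sigma$ from Lemma~\ref{lem:sign} for width $2^{d+1}$. Fix a smooth $\beta:\R\to[0,1]$ with $\beta(0)=1$, supported in $(-\delta^2/4,\delta^2/4)$, and set
\[
f(z)=q(z)+c_0d\sum_{i,j}\sigma_{ij}\,\beta\bigl(|z-(a_i,a_j)|^2/d\bigr).
\]
The bumps have disjoint supports. The Hessian of $d\,\beta(|z|^2/d)$ is $2\beta'I+4\beta''zz^\top/d$, whose norm is bounded independently of $d$. So $f$ has the required properties for a small absolute $c_0$.

Let $\Lambda(g)=P^{-2}\sum\sigma_{ij}g(a_i,a_j)$, so that $\Lambda(f-q)=c_0d$. Let $F=\sum_lg_l$ be a sum of blocks with $\|F-f\|_\infty\le d$. Then $\nu(F)\le6d$. Write
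\[
F-q=\sum_lg_l^\circ+(\Pi_x\Pi_yF-q).
\]
Biaffine functions have rank at most $d+1$, so every term on the right is computed by a head in $\cH_{2^{d+1},L}$. By Lemma~\ref{lem:cancel}, $\sum_l\sup_{\Omega/2}|g_l^\circ|\le Cd^316^d$. The last term obeys the same bound, because $\|F-q\|_\infty\le4d$. Lemma~\ref{lem:sign} now gives
\[
|\Lambda(F-q)|\le C_L\,d^{9/2}\,(512/1000)^{d/2}\longrightarrow0 .
\]
Therefore $\|f-F\|_\infty\ge\Lambda(f-F)\ge c_0d/2$ for $d\ge d_0(L)$.
\end{proof}

\begin{proof}[Proof of the second statement]
Let $f=d|x|^2-(x\cdot y)^2$. It belongs to $\cK$ because $|y|^2\le d$. Suppose that $F_n\in\cS(\cH)$ tends to $f$ in $L^1$. By Lemma~\ref{lem:cancel}, the convergence is locally uniform inside $\Omega$.

\medskip
\textbf{Step 1: extracting one block.}
Put $J_g(x,y,w)=2g(x,y)-g(x,y+w)-g(x,y-w)$, and let $w_x$ be the projection of $w$ onto $x^\perp$. Define
\[
\ell(g)=\int_{X/2}\int_{|w|\le1/4}J_g(x,0,w)\,dw\,dx,\qquad
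R(g)=\int_{\Omega/2}\int_{|w|\le1/4}J_g(x,y,w_x)\,dw\,dx\,dy .
\]
These functionals are linear, nonnegative on $\cK$, and zero on biaffine functions. Since $J_f=2(x\cdot w)^2$, we have $\ell(f)>0$ and $R(f)=0$.

Set $\varepsilon_n=R(F_n)+1/n$, which tends to $0$. For large $n$ we have $\ell(F_n)>0$ and
\[
\nu(F_n)+R(F_n)/\varepsilon_n\le C\,\ell(F_n).
\]
Some block $g_n$ of $F_n$ therefore satisfies the same inequality with $\ell(g_n)>0$. Rescale it so that $\ell(g_n)=1$. By Lemma~\ref{lem:cancel} and the Arzel\`a--Ascoli theorem, a subsequence of $g_n^\circ$ converges locally uniformly to a convex-concave $g$ with $\ell(g)=1$ and $R(g)=0$. In particular, for each nonzero $x\in X/2$, the function $g(x,\cdot)$ is affine on every segment of $Y/2$ orthogonal to $x$.

\medskip
\textbf{Step 2: two points with the same features.}
Since $\ell(g)=1$, there is a ball in $X/2$, centered at some $x_0\ne0$, on which $g(x,\cdot)$ is never affine on $Y/2$. Inside this ball, take a $(d-2)$-sphere centered at $x_0$ in the hyperplane $x_0+x_0^\perp$.

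By the Borsuk--Ulam theorem, the feature map of $g_n$ takes the same value at two antipodal points $x_n^\pm$ of this sphere. Hence $g_n^\circ(x_n^+,\cdot)-g_n^\circ(x_n^-,\cdot)$ is affine. If $g_n$ is separated, this holds for any antipodal pair. Passing to a subsequence, we find antipodal points $x^\pm$ such that $g(x^+,\cdot)-g(x^-,\cdot)$ is affine.

The concave function $g(x^+,\cdot)$ is thus affine on $Y/2$ along both $(x^+)^\perp$ and $(x^-)^\perp$. The vectors $x^\pm$ are not parallel, so these two hyperplanes span $\R^d$. The Hessian of any mollification is semidefinite and vanishes on both, so it is zero. Hence $g(x^+,\cdot)$ is affine on $Y/2$, which contradicts the choice of the ball.
\end{proof}

\end{document}
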